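\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\title[Dimensions and shatter functions of zero sets]{Sharp dimension bounds and exact shatter functions for families of zero sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\of}{\overline{f}}
\newcommand{\oee}{\overline{e}}
\DeclareMathOperator{\ldim}{Ldim}
\DeclareMathOperator{\vcdim}{VCdim}
\DeclareMathOperator{\lden}{Lden}
\DeclareMathOperator{\vcden}{VCden}
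\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\begin{abstract}
The zero sets of the non-trivial linear combinations of $d$ linearly independent functions are known to have Littlestone dimension $d-1$. We extend this to coefficients ranging over a projective algebraic set of dimension $k$ and degree $\delta$. The Littlestone dimension then lies between $k$ and $k+2\sqrt{k\ln\delta}+2\ln\delta$, and its largest possible value is exactly the value of a half-liar game. For unrestricted coefficients over an infinite field, we determine both shatter functions exactly. We also characterize, over every field, the families that are maximal of Littlestone dimension $d-1$.
\end{abstract}

\maketitle

\section{Introduction}

For zero sets that depend linearly on their parameters, combinatorial dimension agrees with the number of parameters. Let $\of=(f_0,\dots,f_{d-1})$ be a linearly independent tuple of functions from a set $X$ to a field $F$, and let $\CC_{\of}$ consist of the zero sets of their non-trivial linear combinations. Guingona, Kolesnikov, Nierwinski and Soucy \cite[Theorem 3.10]{GKNS} proved that
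\begin{equation}\label{Eq_GKNS}
    \vcdim(\CC_{\of})=\ldim(\CC_{\of})=d-1 .
\end{equation}
They also showed that $\CC_{\of}$ attains the Sauer--Shelah bound exactly when $\of(X)$ cannot be covered by finitely many proper subspaces of $F^d$. For the corresponding Littlestone bound of Bhaskar \cite{Bhaskar}, they found this condition to be sufficient but not necessary. They ended by asking what happens to the dimensions, and to maximality, when the coefficients are restricted.

Suppose that the coefficients range over a projective algebraic set $A$ of dimension $k$ and degree $\delta$, and call the resulting family $\CC_{\of,A}$. The known general bounds come from counting zero patterns, following Heintz \cite{Heintz}. Pardo and Sebasti\'an \cite{PS} bound the VC-dimension in this way, up to logarithmic factors. Basu and Parida \cite[Theorem 1]{BP} show that there are at most $\delta\binom{n}{\le k}$ patterns on $n$ points. Once $\delta\ge2$, this count cannot exclude VC-dimension $2k+1$. We show that, when $\ln\delta=o(k)$, even the Littlestone dimension is only $(1+o(1))k$. The optimal bound is the value $L(k,\delta)$ of a game that Ellis and Yan \cite{EY} studied for $k=1$. Its non-adaptive version is the covering problem of Cooper, Ellis and Kahng \cite{CEK}.

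For unrestricted coefficients, the VC-shatter function counts flats spanned by points of $\of(X)$. Lund \cite{Lund} estimated the number of flats spanned by a finite real or complex point set, up to constant factors, in terms of its \emph{essential dimension}; see also Do \cite{Do}. His lower bounds use the Szemer\'edi--Trotter theorem. We use a variant of his invariant: $\kappa$ is the least value of $\sum_j(\dim U_j-1)$ over all finite covers of $\of(X)$ by non-zero subspaces $U_j$ of $F^d$.

Our results are as follows. In the first and last, $F$ is algebraically closed.
\begin{description}
    \item[Theorem \ref{Thm_Main}] We have
    \[
        k\le\ldim(\CC_{\of,A})\le L(k,\delta)\le k+2\sqrt{k\ln\delta}+2\ln\delta .
    \]
    The value $L(k,\delta)$ is attained for all $k$ and $\delta$, and it is asymptotically optimal for VC-dimension too. The Littlestone dimension in \eqref{Eq_GKNS} is the case $k=d-1$, $\delta=1$.
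    \item[Theorems \ref{Thm_Exact} and \ref{Thm_Asymptotic}] Over an infinite field, both shatter functions of $\CC_{\of}$ are computed, for every $n$, from a finite table of dimensions. Both have order $n^\kappa$, with explicit leading coefficients.
    \item[Theorem \ref{Thm_MaxL}] Over any field, and for $d\ge2$, the family $\CC_{\of}$ is maximal of Littlestone dimension $d-1$ if and only if $\kappa=d-1$.
    \item[Theorem \ref{Thm_Linear}] Under an irreducibility hypothesis, $\CC_{\of,A}$ has dimension $k$, or is maximal of dimension $k$, in either sense, if and only if $A$ is linear.
\end{description}

\section{Preliminaries}

We write $\NN=\{0,1,\dots\}$, $[n]=\{0,\dots,n-1\}$ and $\binom{n}{\le k}=\sum_{i\le k}\binom ni$, and we set $0^0=1$.

\begin{definition}
A \emph{tree of depth $n$ over $X$} assigns a label $T(\sigma)\in X$ to each binary string $\sigma$ of length less than $n$. It is \emph{level-balanced} if $T(\sigma)$ depends only on the length of $\sigma$. A \emph{branch} is a binary string $\tau$ of length $n$. The label $T(\tau|_{[j]})$ is \emph{positive} on $\tau$ if $\tau(j)=1$, and \emph{negative} otherwise. A set \emph{realizes} $\tau$ if it contains all the positive labels and none of the negative ones.
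\end{definition}

\begin{definition}
Let $\CC$ be a non-empty family of subsets of $X$.
\begin{enumerate}
    \item $\rho_\CC(n)$ is the greatest number of branches realized by members of $\CC$ in a tree of depth $n$.
    \item $\ldim(\CC)=\sup\{n:\rho_\CC(n)=2^n\}$.
    \item $\lden(\CC)=\inf\{s>0:\rho_\CC(n)=O(n^s)\}$.
    \item $\CC$ is \emph{maximal of Littlestone dimension $k$} if $\rho_\CC(n)=\binom n{\le k}$ for all $n\ge k$.
\end{enumerate}
Allowing only level-balanced trees gives $\pi_\CC$, $\vcdim(\CC)$, $\vcden(\CC)$, and the notion \emph{maximal of VC-dimension $k$}.
\end{definition}

Thus $\pi_\CC\le\rho_\CC$, and $\pi_\CC(n)$ is the greatest number of \emph{patterns} $\{t:x_t\in Z\}$, with $Z\in\CC$, on a sequence $x_0,\dots,x_{n-1}$.

\begin{lemma}[\cite{Bhaskar}]\label{Lem_Bhaskar}
If $\ldim(\CC)\le k$, then $\rho_\CC(n)\le\binom n{\le k}$ for all $n$.
\end{lemma}

Throughout, $\of:X\to F^d$ is \emph{linearly independent}, which is equivalent to $\of(X)$ spanning $F^d$. We call $\of$ \emph{strongly independent} if finitely many proper subspaces never cover $\of(X)$.

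\begin{definition}
Let $\PP$ be the projective space of $F^d$. For $a\in\PP$, $x\in X$ and $E\subseteq X$, put
\[
    Z_a=\{y\in X:a\cdot\of(y)=0\},\qquad H_x=\{a'\in\PP:x\in Z_{a'}\},
\]
and $H_E=\bigcap_{x\in E}H_x$. For $A\subseteq\PP$, put $\CC_{\of,A}=\{Z_a:a\in A\}$, so that $\CC_{\of}=\CC_{\of,\PP}$.
\end{definition}

Each $H_x$ is a hyperplane or all of $\PP$. When $F$ is algebraically closed, we use the Zariski topology, and a \emph{variety} is a non-empty irreducible closed subset of $\PP$. The dimension of a non-empty closed set is the largest dimension of an irreducible component. Its degree is the sum of the degrees of all its components. We need the following standard consequences of the dimension theorem and B\'ezout's theorem; see \cite[Section I.7]{Hartshorne} and \cite[Lecture 18]{Harris}.

\begin{lemma}\label{Lem_Bezout}
Let $C$ be a variety of dimension $k$.
\begin{enumerate}
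    \item Let $H$ be a hyperplane not containing $C$. Then $C\cap H$ is non-empty if and only if $k\ge1$. Its components have dimension $k-1$, and their degrees add up to at most $\deg C$.
    \item Let $a$ be a smooth point of $C$, with projective tangent space $T$. If $\Lambda$ is an intersection of $k$ hyperplanes and $C\cap\Lambda=T\cap\Lambda=\{a\}$, then $C$ has degree $1$, and hence is a linear subspace.
\end{enumerate}
\end{lemma}

\section{Dimensions of zero sets with restricted coefficients.}

In this section $F$ is algebraically closed, and $A\subseteq\PP$ is a non-empty closed set of dimension $k$ and degree $\delta$.

For the lower bound, we build a tree while keeping track of two nested varieties. A positive answer shrinks the larger one, and a negative answer enlarges the smaller one.

\begin{proposition}\label{Prop_Lower}
$\ldim(\CC_{\of,A})\ge k$.
\end{proposition}

\begin{proof}
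Call a pair of varieties $(P,C)$ \emph{good} if $P$ is a component of $C\cap H_E$ for some finite $E\subseteq X$. We claim that, if $(P,C)$ is good and $U$ is an open set meeting $P$, then
\[
    \ldim(\CC_{\of,C\cap U})\ge j,\qquad\text{where } j=\dim C-\dim P .
\]
We use induction on $j$. The case $j=0$ holds because $C\cap U\neq\emptyset$.

Let $j>0$. Take a minimal $E$ witnessing that $(P,C)$ is good. It is non-empty, so fix $x\in E$. Let $Q$ be a component of $C\cap H_{E\setminus\{x\}}$ containing $P$. Minimality gives $Q\ne P$. Since $P\subseteq Q\cap H_x\subseteq C\cap H_E$, the variety $P$ is a component of $Q\cap H_x$. Hence $Q\not\subseteq H_x$ and $\dim Q=\dim P+1$.

The pair $(Q,C)$ is good, and $U\setminus H_x$ meets $Q$ because $Q$ is irreducible. By induction, the parameters in $(C\cap U)\setminus H_x$ realize all branches of some tree of depth $j-1$.

Next, let $C'$ be a component of $C\cap H_x$ containing $P$. Then $\dim C'=\dim C-1$, and $E$ witnesses that $(P,C')$ is good. So the parameters in $C\cap U\cap H_x$ also realize all branches of some tree of depth $j-1$. Joining the two trees under a root labeled $x$ proves the claim.

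Finally, let $C$ be a $k$-dimensional component of $A$. As $\of(X)$ spans $F^d$, there is a minimal finite $E$ with $C\cap H_E=\emptyset$. Fix $x\in E$ and a component $P$ of the non-empty set $C\cap H_{E\setminus\{x\}}$. Since $P$ misses $H_x$, it is a point. Apply the claim with $U=\PP$.
\end{proof}

The upper bound uses the pathological half-liar game of \cite{EY}, which we describe in terms of chips.

\begin{definition}
A \emph{position} is a finite collection of chips, each with a value in $\NN$. In each round, Paul selects some of the chips, and Carole answers yes or no.
\begin{enumerate}
    \item After \emph{no}, the selected chips are removed.
    \item After \emph{yes}, the value of each unselected chip drops by one, and chips of negative value are removed.
\end{enumerate}
A position is \emph{$n$-winning} if Paul can ensure that some chip remains after $n$ rounds. Let $L(k,\delta)$ be the largest $n$ for which $\delta$ chips of value $k$ form an $n$-winning position.
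\end{definition}

An $n$-winning position stays $n$-winning if chips are added or values are raised. To estimate $L$, put
\[
    \Gamma(n,k)=\max_{0\le\mu\le1}(2-\mu)^n\mu^k=\frac{(2n)^n(2k)^k}{(n+k)^{n+k}}\qquad(n\ge k).
\]
For $n>0$ the maximum occurs at $\mu=2k/(n+k)$. Note that $\Gamma(n,k)\ge\Gamma(k,k)=1$. Let $\ell(k,\delta)$ be the largest integer $n\ge k$ with $\Gamma(n,k)\le\delta$. The next proof is a weight argument of the kind used in liar games since Berlekamp \cite{Berlekamp}.

\begin{lemma}\label{Lem_Game}
We have $L(k,\delta)\le k+\delta-1$ and
\[
    L(k,\delta)\le\ell(k,\delta)\le k+2\sqrt{k\ln\delta}+2\ln\delta .
\]
\end{lemma}

\begin{proof}
Suppose Carole answers yes only when no chip is selected. As long as chips remain, their number plus their largest value decreases in each round. This gives the first bound.

Now fix $0<\mu\le1$, and give weight $\mu^{k-v}$ to a chip of value $v$. Let the selected and unselected chips weigh $\alpha$ and $\beta$. The new weight is at most $\alpha+\mu\beta$ after yes, and is $\beta$ after no. Since
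\[
    (\alpha+\mu\beta)+(1-\mu)\beta=\alpha+\beta,
\]
one of the answers leaves weight at most $(\alpha+\beta)/(2-\mu)$. A surviving chip weighs at least $\mu^k$. So, if the initial position is $n$-winning, then $(2-\mu)^n\mu^k\le\delta$ for all $\mu$. Hence $L(k,\delta)\le\ell(k,\delta)$.

For $n>k$, let $p=n/(n+k)$ and $q=1-p$. Pinsker's inequality gives $p\ln 2p+q\ln 2q\ge2(p-\frac12)^2$, so
\[
    \ln\Gamma(n,k)=(n+k)(p\ln 2p+q\ln 2q)\ge\frac{(n-k)^2}{2(n+k)} .
\]
Thus $t=\ell(k,\delta)-k$ satisfies $t^2\le(4k+2t)\ln\delta$, which yields the last bound.
\end{proof}

\begin{proposition}\label{Prop_Upper}
$\ldim(\CC_{\of,A})\le L(k,\delta)$.
\end{proposition}

\begin{proof}
To a finite list of varieties, attach the position that has $\deg C$ chips of value $\dim C$ for each entry $C$. Suppose that the list covers a set $B\subseteq\PP$, and that $\CC_{\of,B}$ realizes all branches of a tree of depth $n$. We show by induction that the position is $n$-winning. Applying this to the components of $A$ proves the proposition.

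If $n=0$, then $B\ne\emptyset$, so there is a chip. Otherwise, let $x$ label the root, and let Paul select the chips of the entries contained in $H_x$.

If Carole answers no, the remaining entries cover $B\setminus H_x$. These parameters realize all branches of the $0$-subtree, so induction applies.

If she answers yes, replace each unselected entry $C$ by the components of $C\cap H_x$. The new list covers $B\cap H_x$, so its position is $(n-1)$-winning by induction. By Lemma \ref{Lem_Bezout}(1), the actual position differs from it only by having extra chips.
\end{proof}

We now construct extremal families. Take $X=F^{\delta(k+1)}$, let $\of$ be the identity, and write the space of coefficients as $E_0\oplus\dots\oplus E_{\delta-1}$ with $\dim E_j=k+1$. The set $A=\bigcup_j\PP(E_j)$ has dimension $k$ and degree $\delta$. Write $\EE_{k,\delta}$ for the resulting family $\CC_{\of,A}$. Choosing a point of $X$ amounts to choosing an arbitrary linear form on each $E_j$.

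\begin{proposition}\label{Prop_Sharp}
Let $\ell=\ell(k,\delta)$. Then
\begin{enumerate}
    \item $\ldim(\EE_{k,\delta})=L(k,\delta)$;
    \item $\vcdim(\EE_{k,\delta})=L(k,\delta)=k+\delta-1$ if $k\ge\binom{\delta-1}2$; and
    \item $\vcdim(\EE_{k,\delta})\ge\ell-1-\sqrt{12\,\ell\ln(\ell+1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Number the chips by $[\delta]$. Represent a surviving chip $j$ of value $v$ by a non-empty open subset $U_j$ of a $v$-dimensional linear subspace $P_j\subseteq\PP(E_j)$. Initially $U_j=\PP(E_j)$. Given Paul's selection, choose $x$ so that $H_x$ contains $P_j$ exactly for the selected chips, and meets $U_j$ for every unselected chip of positive value. The non-empty sets $U_j\cap H_x$ then represent the position after yes. The non-empty sets $U_j\setminus H_x$ represent the position after no. A winning strategy for $n$ rounds therefore gives a tree of depth $n$ in which every branch is realized. The reverse inequality is Proposition \ref{Prop_Upper}.

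For the other parts, say that $Q$ \emph{covers} $Y$ if $Q\subseteq Y$ and $|Y\setminus Q|\le k$. We claim that $\vcdim(\EE_{k,\delta})\ge n$ if some sets $Q_0,\dots,Q_{\delta-1}$ cover all subsets of $[n]$. Identify each $E_j$ with the polynomials in $z$ of degree at most $k$, and fix distinct $z_0,\dots,z_{n-1}\in F$. Let $x_t$ act on $E_j$ as zero if $t\in Q_j$, and as evaluation at $z_t$ otherwise. If $Q_j$ covers $Y$, then $\prod_{t\in Y\setminus Q_j}(z-z_t)\in E_j$ has pattern $Y$. This proves the claim. In particular, $\vcdim(\EE_{k,\delta})\ge k$.

(2) We use the cover from \cite[Lemma 11]{CEK}. Since $n=k+\delta-1\ge\binom\delta2$, there are disjoint sets $Q_j\subseteq[n]$ with $|Q_j|=j$ for $j<\delta$. Suppose $Y$ omits $s$ elements of $[n]$. If $s\ge\delta-1$, then $Q_0$ covers $Y$. Otherwise $Y$ contains one of the $s+1$ sets $Q_j$ with $j\ge\delta-1-s$, and that set covers $Y$. Lemma \ref{Lem_Game} gives the matching upper bound.

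(3) Let $n>k$ and $\Gamma=\Gamma(n,k)$. We first show, by a random choice as in \cite{CEK}, that $(n+1)^3\Gamma$ sets suffice to cover all subsets of $[n]$. The empty set covers those of size at most $k$. For $1\le c\le n-k$, a uniformly random $c$-set covers a given $(c+k)$-set with probability $p=\binom{c+k}k/\binom nc$. Let $\mu=k/(c+k)$. Then $\binom{c+k}k\mu^k(1-\mu)^c$ is the largest term of a binomial distribution, so it is at least $1/(n+1)$. Hence
\[
    \frac1p\le(n+1)\binom nc(1-\mu)^c\mu^k\le(n+1)(2-\mu)^n\mu^k\le(n+1)\Gamma .
\]
As $2^ne^{-n}<1$, some $\lceil n/p\rceil$ sets cover all $(c+k)$-sets. In total we use at most $1+n(n(n+1)\Gamma+1)\le(n+1)^3\Gamma$ sets.

Now take $n=\vcdim(\EE_{k,\delta})+1$. We may assume $n\le\ell$. Then
\[
    \Gamma(\ell,k)\le\delta<(n+1)^3\,\Gamma(n,k).
\]
For real $t\in[n,\ell]$, the derivative of $\ln\Gamma(t,k)$ is $\ln\frac{2t}{t+k}\ge\frac{t-k}{2t}\ge\frac{t-n}{2\ell}$. Integrating gives $(\ell-n)^2/(4\ell)\le3\ln(\ell+1)$, as required.
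\end{proof}

A lower bound on the VC-dimension needs more than linear independence, as Example \ref{Ex_24} will show. The next proof combines the general position argument of \cite[Proposition 4.3]{GKNS} with a tree version of the count in \cite{Heintz,BP}.

\begin{proposition}\label{Prop_Strong}
Let $\CC=\CC_{\of,A}$. If $\of$ is strongly independent, then
\[
    \binom n{\le k}\le\pi_\CC(n)\le\rho_\CC(n)\le\delta\binom n{\le k}\qquad\text{for all } n .
\]
\end{proposition}

\begin{proof}
Let $C$ be a $k$-dimensional component of $A$, and write $C_I=C\cap\bigcap_{t\in I}H_{x_t}$. Choose $x_0,\dots,x_{n-1}$ in turn so that $H_{x_t}$ contains no component of any $C_I$ with $I\subseteq[t]$. This only asks $\of(x_t)$ to avoid finitely many proper subspaces. Then $C_I$ is non-empty of pure dimension $k-|I|$ for $|I|\le k$, and is empty for $|I|>k$. So, for $|I|\le k$, some point of $C_I$ lies in no $C_{I\cup\{t\}}$ with $t\notin I$. This point has pattern $I$.

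For the upper bound, we show by induction that the parameters in any variety $C$ of dimension $j$ realize at most $\deg C\binom n{\le j}$ branches of a tree of depth $n$. This is clear for $n=0$. Otherwise, let $x$ label the root. If $C\subseteq H_x$, only one subtree contributes. If not, apply induction to $C$ in the $0$-subtree and to the components of $C\cap H_x$ in the $1$-subtree. The total is at most $\deg C\bigl(\binom{n-1}{\le j}+\binom{n-1}{\le j-1}\bigr)=\deg C\binom n{\le j}$. Now sum over the components of $A$.
\end{proof}

\begin{theorem}\label{Thm_Main}
Let $F$ be algebraically closed, $\of:X\to F^d$ linearly independent, and $A\subseteq\PP$ closed of dimension $k\ge0$ and degree $\delta$. Then
\[
    k\le\ldim(\CC_{\of,A})\le L(k,\delta)\le\ell(k,\delta)\le k+2\sqrt{k\ln\delta}+2\ln\delta .
\]
If $\of$ is strongly independent, then also $\vcdim(\CC_{\of,A})\ge k$.

For given $k$ and $\delta$, the largest possible Littlestone dimension is exactly $L(k,\delta)$. Both it and the largest possible VC-dimension are $(1-o(1))\,\ell(k,\delta)$, uniformly as $k+\delta\to\infty$.
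\end{theorem}

\begin{proof}
The inequalities are Propositions \ref{Prop_Lower}, \ref{Prop_Upper} and \ref{Prop_Strong} and Lemma \ref{Lem_Game}. The rest follows from Proposition \ref{Prop_Sharp}, because $\Gamma(n,k)\le2^n$ gives $\ell(k,\delta)\ge\max\{k,\lfloor\log_2\delta\rfloor\}$.
\end{proof}

\begin{remark}
The upper bounds hold for any non-empty set $A$ of parameters over any field. One takes $k$ and $\delta$ from the Zariski closure of $A$ over the algebraic closure, which can only enlarge the family.
\end{remark}

\begin{example}\label{Ex_24}
For linearly independent $\of$, the VC-dimension can be less than $k$. Let $X=\{\pm\oee_i\pm\oee_j:i<j<4\}$ be the vertex set of the $24$-cell, and let $\of$ map $X$ onto the standard basis of $\mathbb C^{24}$. Let $A$ be the closure of the set of points $(t^x)_{x\in X}$ with $t\in(\mathbb C^\times)^4$. This toric variety has dimension $4$, and the supports of its points are the vertex sets of the non-empty faces \cite[Chapter 5, Proposition 1.9]{GKZ}.

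If four vertices were shattered, any three would lie in a facet omitting the fourth. Any two would then lie in two distinct facets. All $2$-faces are triangles, so the four vertices would be pairwise adjacent. But the neighbors of a vertex induce the graph of a cube, which has no triangle. Hence $\vcdim(\CC_{\of,A})\le3$, whereas $\ldim(\CC_{\of,A})\ge4$.
\end{example}

\section{Shatter functions and densities of the full system of zero sets.}

In this section $F$ is any infinite field, $S=\of(X)$, and $\pi$ and $\rho$ are the shatter functions of $\CC_{\of}$. We split $S$ into finitely many pieces, and show that generic points of the pieces are optimal for both functions.

\begin{lemma}\label{Lem_Realize}
Let $P,P'\subseteq X$ be finite and $W=\Span\of(P)$. Some member of $\CC_{\of}$ contains $P$ and misses $P'$ if and only if $W\ne F^d$ and $\of(P')\cap W=\emptyset$.
\end{lemma}

\begin{proof}
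Necessity is clear. Conversely, the space $W^\perp$ of coefficient vectors vanishing on $W$ is non-zero. Each $x\in P'$ excludes a proper subspace of it. Since $F$ is infinite, these subspaces and $\{0\}$ do not cover $W^\perp$.
\end{proof}

\begin{lemma}\label{Lem_Pieces}
$S$ is covered by pairwise incomparable non-zero subspaces $V_0,\dots,V_{m-1}$ such that no $S\cap V_i$ is covered by finitely many proper subspaces of $V_i$. In any finite cover of $S$ by subspaces, each $V_i$ is contained in some member.
\end{lemma}

\begin{proof}
Start with the cover $\{F^d\}$. Whenever $S\cap V$ is covered by finitely many proper subspaces of a member $V$, replace $V$ by them. Dimensions drop, so the process ends. Keep the maximal members, which are non-zero because $S\not\subseteq\{0\}$. For the last assertion, intersect the given cover with $V_i$.
\end{proof}

In particular, the $V_i$ are unique up to order. We call the elements of $[m]$ \emph{colors}. For $I\subseteq[m]$ and $b\in\NN^m$, write
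\[
    V_I=\sum_{i\in I}V_i,\qquad r(I)=\dim V_I,\qquad b(I)=\sum_{i\in I}b_i,\qquad |b|=b([m]),
\]
and $\supp(b)=\{i:b_i\neq0\}$. The function $r$ is \emph{submodular}:
\[
    r(I\cup I')+r(I\cap I')\le r(I)+r(I').
\]
So is $h_b(I)=r(I)+b([m]\setminus I)$. Hence the sets minimizing $h_b$ are closed under unions.

\begin{definition}
Let $J(b)$ be the largest set minimizing $h_b$. For $N\subseteq[m]$, the pair $(b,N)$ is \emph{admissible} if $J(b)\ne[m]$ and $J(b)\cap N=\emptyset$.

A \emph{colored tree} is a tree over $[m]$. One of its branches has \emph{type} $(b,N)$ if each color $i$ occurs $b_i$ times as a positive label, and $N$ is the set of negative labels. The branch is \emph{admissible} if its type is.
\end{definition}

The next lemma is the classical rank formula for points placed generically in subspaces; see Lov\'asz \cite{Lovasz}. We give the proof because our points must come from $S$.

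\begin{lemma}\label{Lem_Generic}
Let $E$ be finite and $\gamma:E\to[m]$. There are points $y_t\in X$, for $t\in E$, with $\of(y_t)\in V_{\gamma(t)}$ and with the following property. If $Y\subseteq E$ has $b_i$ elements of color $i$ for each $i$, then
\[
    \rk_y(Y):=\dim\Span\{\of(y_t):t\in Y\}=\min h_b .
\]
We call such a family \emph{generic}. Any family $(x_t)$ with $\of(x_t)\in V_{\gamma(t)}$ satisfies $\rk_x\le\rk_y$.
\end{lemma}

\begin{proof}
Order $E$, and write $W_{J,Y}=V_J+\Span\{\of(y_t):t\in Y\}$. Using Lemma \ref{Lem_Pieces}, choose $\of(y_t)\in S\cap V_{\gamma(t)}$ outside every $W_{J,Y}$ that involves only earlier indices and does not contain $V_{\gamma(t)}$.

We prove $\dim W_{J,Y}=\min_{I\supseteq J}h_b(I)$ by induction on $|Y|$. This is clear for $Y=\emptyset$. Otherwise, let $Y'$ be $Y$ without its last element, and let $i$ be the color of that element. By construction,
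\[
    \dim W_{J,Y}=\min\{1+\dim W_{J,Y'},\ \dim W_{J\cup\{i\},Y'}\}.
\]
Also, $h_b(I)-h_{b-\oee_i}(I)$ is $0$ if $i\in I$ and is $1$ otherwise. This completes the induction. The last assertion holds because $\rk_x(Y)\le h_b(I)$ for every $I$.
\end{proof}

\begin{lemma}\label{Lem_Admissible}
Label a colored tree by a generic family indexed by its nodes or, if it is level-balanced, by its levels. Then a branch is realized in $\CC_{\of}$ if and only if it is admissible.
\end{lemma}

\begin{proof}
On a branch of type $(b,N)$, the images of the positive labels span a space $W$ of dimension $\min h_b$. As $h_b([m])=d$, we have $W\neq F^d$ exactly when $J(b)\ne[m]$. The image of a negative label of color $i$ lies in $W$ exactly when $\min h_{b+\oee_i}=\min h_b$, that is, when $i\in J(b)$. Apply Lemma \ref{Lem_Realize}.
\end{proof}

\begin{theorem}\label{Thm_Exact}
Let $F$ be infinite and $\of$ linearly independent. For every $n$,
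\[
    \pi(n)=\max_{\substack{u\in\NN^m\\ |u|=n}}\ \sum_{\substack{0\le b\le u\\ (b,\,\supp(u-b))\text{ admissible}}}\ \prod_{i<m}\binom{u_i}{b_i}.
\]
Moreover, $\rho(n)=R_n(0,\emptyset)$, where $R_0$ is the indicator function of the admissible pairs and
\[
    R_{n+1}(b,N)=\max_{i<m}\bigl(R_n(b+\oee_i,N)+R_n(b,N\cup\{i\})\bigr).
\]
In particular, both shatter functions depend only on $r$.
\end{theorem}

\begin{proof}
The two expressions are the greatest numbers of admissible branches in level-balanced and in arbitrary colored trees of depth $n$. By Lemma \ref{Lem_Admissible}, they are lower bounds for $\pi(n)$ and $\rho(n)$.

For the upper bound on $\pi$, we use a standard argument about weak maps of matroids (compare \cite{Lucas}). Given $x_0,\dots,x_{n-1}$, choose $\gamma$ with $\of(x_t)\in V_{\gamma(t)}$, and a generic family $(y_t)$ for $\gamma$. By Lemma \ref{Lem_Realize}, the patterns on either sequence are its \emph{flats} of rank less than $d$. Here a flat is a set of indices whose rank rises whenever an index is added. For a pattern $Q$ on $x$, choose $B_Q\subseteq Q$ with $|B_Q|=\rk_x(B_Q)=\rk_x(Q)$. Send $Q$ to the flat of $y$ spanned by $B_Q$, which has rank $|B_Q|<d$. If $Q$ and $Q'$ have the same image, then
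\[
    \rk_x(B_Q\cup B_{Q'})\le\rk_y(B_Q\cup B_{Q'})=|B_Q|=|B_{Q'}|,
\]
so $Q=Q'$. Hence $y$ has at least as many patterns as $x$.

For $\rho$, take a tree of depth $n$ with $\rho(n)$ realized branches. Keep only those branches, and suppress every node that is left with one child. We obtain a binary tree of depth at most $n$ with $\rho(n)$ leaves. Each inner node has two children, and the path to each leaf is realized.

Along such a path, the positive labels have linearly independent images. Indeed, if one image were in the span of the earlier ones, no zero set could reach the $0$-child of its node. Also, there are fewer than $d$ positive labels, and independence persists when any one negative label of the path is added.

Color each inner node by some $i$ such that $V_i$ contains the image of its label. Extend the result arbitrarily to a colored tree of depth $n$, and label that tree generically. Since $\rk_x\le\rk_y$, all the independence statements above still hold. By Lemma \ref{Lem_Realize}, the path to each of the $\rho(n)$ old leaves is still realized, and so it extends to a realized branch. These branches are distinct, and they are admissible by Lemma \ref{Lem_Admissible}.
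\end{proof}

We now extract the leading terms.

\begin{definition}
Put $r_J(I)=r(I\cup J)-r(J)$. A set $J\subsetneq[m]$ is \emph{closed} if $r_J(\{i\})>0$ for all $i\notin J$. Let $J$ be closed.
\begin{enumerate}
    \item $\kappa_J$ is the least value of $\sum_P(r_J(P)-1)$ over all partitions of $[m]\setminus J$ into non-empty blocks $P$.
    \item A vector $b\in\NN^m$ is \emph{$J$-sparse} if it vanishes on $J$ and $b(I)<r_J(I)$ for all non-empty $I\subseteq[m]\setminus J$. We write \emph{sparse} for $\emptyset$-sparse.
\end{enumerate}
\end{definition}

The empty set is closed. By Lemma \ref{Lem_Pieces}, $\kappa_\emptyset$ is the number $\kappa$ from the introduction. Part (1) below is the min-max formula for the Dilworth truncation \cite{Edmonds}, with its usual proof.

\begin{lemma}\label{Lem_Sparse}
Let $J$ be closed.
\begin{enumerate}
    \item Every coordinatewise maximal $J$-sparse vector $b$ has $|b|=\kappa_J$.
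    \item Every $J$-sparse vector is sparse. Hence $\kappa_J\le\kappa$.
    \item If $\kappa_J=\kappa$, then $\dim V_i=1$ for all $i\in J$, and every sparse vector is $J$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Summing over an optimal partition gives $|b|\le\kappa_J$. Call $I\subseteq[m]\setminus J$ tight if $r_J(I)-b(I)=1$. By maximality, each $i\notin J$ lies in a tight set. By submodularity, the union of two intersecting tight sets is tight. So the maximal tight sets partition $[m]\setminus J$, and $|b|\ge\kappa_J$.

(2) This follows from $r_J\le r$ and the positivity of $r$ on non-empty sets.

(3) Fix an optimal partition for $\kappa$, and a $J$-sparse $b^*$ with $|b^*|=\kappa$. Every sparse $b$ with $|b|=\kappa$, including $b^*$, has $b(P)=r(P)-1$ on each block $P$. If $P\subseteq J$, this forces $r(P)=1$. If $P\not\subseteq J$, then
\[
    r(P)-1=b^*(P\setminus J)<r_J(P)\le r(P),
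\]
so $V_P\cap V_J=\{0\}$. In that case $P$ misses $J$, and $r_J=r$ on subsets of $P$. This proves the first assertion.

Now let $b$ be sparse. It vanishes on $J$, because $b_i<\dim V_i$. By (1), we may enlarge $b$ and assume $|b|=\kappa$. Put $g(I)=r_J(I)-b(I)$. For a block $P$ outside $J$, we have $g(P)=1$, and $g\ge1$ on non-empty subsets of $P$. So, if $I$ meets $P$,
\[
    g(I\cup P)\le g(I)+g(P)-g(I\cap P)\le g(I).
\]
Given a non-empty $I\subseteq[m]\setminus J$, let $I'$ be the union of the blocks meeting it. Then $g(I)\ge g(I')=r_J(I')-b^*(I')\ge1$.
\end{proof}

Let $D\ge1$ be the number of closed sets $J$ with $\kappa_J=\kappa$, and let $\BB$ be the set of sparse vectors $b$ with $|b|=\kappa$. Let $\lambda$ be the maximum, over probability vectors $p\in\RR^m$, of
\[
    G(p)=\kappa!\sum_{b\in\BB}\ \prod_{i<m}\frac{p_i^{b_i}}{b_i!}.
\]

\begin{theorem}\label{Thm_Asymptotic}
Let $F$ be infinite and $\of$ linearly independent. Then
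\[
    \pi(n)=\lambda D\binom n\kappa+O(n^{\kappa-1}),\qquad
    \rho(n)=D\binom n\kappa+O(n^{\kappa-1}),
\]
and $\kappa!/\kappa^\kappa\le\lambda\le1$. In particular, $\vcden(\CC_{\of})=\lden(\CC_{\of})=\kappa$. Moreover, $\rho(n)\ge\binom n{\le\kappa}$ for every $n$.
\end{theorem}

\begin{proof}
The multinomial theorem gives $\lambda\le1$. For the lower bound on $\lambda$, which is trivial if $\kappa=0$, take $p=b/\kappa$ with $b\in\BB$.

For $I$ disjoint from $J$, we have $h_b(J\cup I)-h_b(J)=r_J(I)-b(I)$. This has two consequences.
\begin{enumerate}
    \item[(a)] If $J=J(b)\ne[m]$, then $J$ is closed, and setting the coordinates of $b$ in $J$ to zero gives a $J$-sparse vector.
    \item[(b)] If $J$ is closed, $\kappa_J=\kappa$, $b$ is sparse and $c\in\NN^m$ has support $J$, then $J(b+c)=J$.
\end{enumerate}
Statement (a) is immediate. For (b), use Lemma \ref{Lem_Sparse}(3). Each $V_i$ with $i\in J$ is a line, so adding $i$ to a set never increases $h_{b+c}$. Thus $J(b+c)\supseteq J$. Equality holds because $b$ is $J$-sparse.

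Group the terms in the formula for $\pi$ by $J=J(b)$. An admissible $b$ agrees with $u$ on $J$. By (a), the group of $J$ contributes at most
\[
    \sum_{b'\text{ $J$-sparse}}\ \prod_{i<m}\binom{u_i}{b_i'} .
\]
If $\kappa_J<\kappa$, this sum is $O(n^{\kappa-1})$. If $\kappa_J=\kappa$, Lemma \ref{Lem_Sparse} shows that it is $G(u/n)\,n^\kappa/\kappa!+O(n^{\kappa-1})$, uniformly in $u$. In the latter case, (b) shows that the sum is the exact contribution when all $u_i\ge1$. For large $n$, we can choose such a $u$ with $u/n$ within $O(1/n)$ of a maximizer of the polynomial $G$. The formula for $\pi$ follows.

Next, fix a colored tree of depth $n$ and a closed set $J$. An admissible branch with $J(b)=J$ is positive at all its nodes with color in $J$. It is therefore determined by the levels of its other positive nodes. By (a), there are at most $\kappa_J$ of these. Hence
\[
    \rho(n)\le\sum_{J\text{ closed}}\binom n{\le\kappa_J}=D\binom n\kappa+O(n^{\kappa-1}).
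\]

If $\kappa=0$, the lower bounds on $\rho$ follow from $\rho\ge\pi$. Otherwise, fix $b^*\in\BB$ and a list $i_1,\dots,i_\kappa$ containing each color $i$ exactly $b_i^*$ times. Let $T_n$ be the colored tree of depth $n$ in which a node reached after $s$ positive answers has color $i_{\min\{s+1,\kappa\}}$. A branch with at most $\kappa$ positive answers has type $(b,N)$ with $b\le b^*$ and $N\subseteq\supp(b^*)$. It is admissible by (b) with $J=\emptyset$. So $\rho(n)\ge\binom n{\le\kappa}$.

Finally, suppose $q$ of the $V_i$ are lines. Give their colors to the first $q$ levels of a tree, and continue every path by a copy of $T_{n-q}$. For each closed $J$ with $\kappa_J=\kappa$, follow the initial path that is positive exactly on $J$. Since $b^*$ vanishes on $J$, (b) gives at least $\binom{n-q}{\le\kappa}$ admissible branches extending this path. Hence $\rho(n)\ge D\binom{n-q}{\le\kappa}$ for $n\ge q$.
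\end{proof}

\section{Characterizations of maximality.}

We first replace the sufficient condition of \cite[Corollary 4.5]{GKNS} by a necessary and sufficient one.

\begin{theorem}\label{Thm_MaxL}
Let $F$ be any field, $d\ge2$, and $\of:X\to F^d$ linearly independent. The following are equivalent:
\begin{enumerate}
    \item $\CC_{\of}$ is maximal of Littlestone dimension $d-1$;
    \item $\lden(\CC_{\of})>d-2$;
    \item $\vcden(\CC_{\of})>d-2$;
    \item every finite cover of $\of(X)$ by non-zero subspaces $U_j$ satisfies $\sum_j(\dim U_j-1)\ge d-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $F$ is finite, then $\CC_{\of}$ is finite and finitely many lines cover $F^d$, so all four conditions fail. Let $F$ be infinite. The cover $\{F^d\}$ shows that $\kappa\le d-1$. By Theorem \ref{Thm_Asymptotic}, each of (2), (3) and (4) says that $\kappa=d-1$. Clearly (1) implies (2). If $\kappa=d-1$, the same theorem gives $\rho_{\CC_{\of}}(n)\ge\binom n{\le d-1}$. Equality holds by \eqref{Eq_GKNS} and Lemma \ref{Lem_Bhaskar}.
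\end{proof}

We return to restricted coefficients and prove a converse to \eqref{Eq_GKNS}. If $A$ is not linear, then $k$ general points of one zero set lie on a second one, and this lets us shatter $k+1$ points.

\begin{theorem}\label{Thm_Linear}
Let $F$ be algebraically closed, $\of$ strongly independent, and $A\subseteq\PP$ a variety of dimension $k$. Suppose that $A$ has a smooth point $a$ such that $Z_a$ is not covered by finitely many sets $Z_{a'}$ with $a'\ne a$ in the linear span of $A$. The following are equivalent:
\begin{enumerate}
    \item $A$ is a linear subspace;
    \item $\ldim(\CC_{\of,A})=k$;
    \item $\CC_{\of,A}$ is maximal of Littlestone dimension $k$;
    \item $\CC_{\of,A}$ is maximal of VC-dimension $k$;
    \item $\vcdim(\CC_{\of,A})=k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (2) is Theorem \ref{Thm_Main} with $\delta=1$. The implications (2) $\Rightarrow$ (3) $\Rightarrow$ (4) follow from Proposition \ref{Prop_Strong} and Lemma \ref{Lem_Bhaskar}, and (4) $\Rightarrow$ (5) is immediate.

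(5) $\Rightarrow$ (1): Suppose $A$ is not linear. Let $T$ be its projective tangent space at $a$, which lies in the linear span of $A$. Write $A_I=A\cap\bigcap_{t\in I}H_{x_t}$, and define $T_I$ likewise. Choose $x_0,\dots,x_k\in Z_a$ in turn so that $H_{x_t}$ contains no component, other than $\{a\}$, of any $A_I$ or $T_I$ with $I\subseteq[t]$. To do so, pick a point $a'\neq a$ on each such component, and take $x_t\in Z_a$ outside the corresponding sets $Z_{a'}$.

Then $A_I$ and $T_I$ have pure dimension $k-|I|$ for $|I|\le k$, and $A_{[k+1]}=\{a\}$. The point $a$ has pattern $[k+1]$. If $|I|<k$, comparing dimensions gives a point of $A_I$ in no $A_{I\cup\{t\}}$ with $t\notin I$, and it has pattern $I$. If $|I|=k$, then $T_I=\{a\}$. By Lemma \ref{Lem_Bezout}(2), $A_I$ contains a point other than $a$, and it has pattern $I$. Hence $\vcdim(\CC_{\of,A})\ge k+1$.
\end{proof}

\begin{example}
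The hypotheses on $\of$ and $a$ hold, in any characteristic, if $X=F^s$, the $f_i$ are linearly independent polynomials, and $a\cdot\of$ is irreducible for all $a$ in a dense open subset of $A$. Strong independence holds because a product of non-zero polynomials is non-zero. Choose a smooth point $a$ for which $a\cdot\of$ is irreducible and has the largest degree occurring in $A$. Suppose finitely many $Z_{a'}$, with $a'$ in the span of $A$, cover $Z_a$. By the Nullstellensatz, $a\cdot\of$ divides some $a'\cdot\of$. Comparing degrees gives $a'=a$.
\end{example}

\section{Conclusion}

We end with three computations. The first two illustrate the constants in Theorem \ref{Thm_Asymptotic}, and in both $F$ is infinite and $\of$ is the inclusion.

\begin{example}
Let $d\ge3$ and let $X$ be the union of the planes $\Span\{\oee_0,\oee_i\}$ for $0<i<d$, as in \cite[Example 4.4]{GKNS}. Here $r(I)=|I|+1$ for $I\ne\emptyset$. So $\kappa=d-1$, $D=1$ and $\BB=\{(1,\dots,1)\}$. Therefore
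\[
    \pi(n)\sim\Bigl(\frac n{d-1}\Bigr)^{d-1}\qquad\text{and}\qquad\rho(n)=\binom n{\le d-1}.
\]
The second formula recovers \cite[Example 5.7]{GKNS}. The first shows that the bound $\lambda\ge\kappa!/\kappa^\kappa$ is sharp.
\end{example}

\begin{example}
Let $X\subseteq F^4$ be the union of two complementary planes and $t$ further lines through the origin, none lying in either plane. Then $\kappa=2$ and $\lambda=1/2$. The closed sets $J$ with $\kappa_J=2$ are the empty set and the $t$ singletons given by the lines. So $\pi(n)\sim(t+1)n^2/4$ and $\rho(n)\sim(t+1)n^2/2$, although both dimensions equal $3$.
\end{example}

The maximality of the family of axes-aligned ellipses was left unsettled in \cite[Example 6.2]{GKNS}. It follows by starting, as in Theorem \ref{Thm_Linear}, with points on a single zero set.

\begin{example}
Let $\of(x,y)=(x^2,y^2,x,y,1)$ on $\RR^2$, and let $a$ define the unit circle. Every parameter close to $a$ in the Euclidean topology defines an axes-aligned ellipse. Each $Z_{a'}$ with $a'\ne a$ meets the circle in a finite set. So we can choose $n+4$ points on the circle, one at a time, such that any four have linearly independent images. Any four of them determine $a$.

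Move the points slightly so that any five have independent images. This is possible because the relevant determinants are non-zero polynomials. Any four of the new points determine a parameter close to $a$, and the resulting ellipse contains no fifth point. On the first $n$ points we obtain every pattern of size at most $4$. By \eqref{Eq_GKNS} and Lemma \ref{Lem_Bhaskar}, the axes-aligned ellipses are maximal of VC-dimension $4$ and of Littlestone dimension $4$.
\end{example}

Two questions remain about Theorem \ref{Thm_Main}. We found the largest VC-dimension exactly when $k\ge\binom{\delta-1}2$, but only asymptotically in general. What is its exact value? Also, our extremal parameter sets are reducible when $\delta\ge2$. How much can the bound $L(k,\delta)$ be lowered when $A$ is irreducible?

\end{document}
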